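\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{obs}[theorem]{Observation}

\def\rset{\mathbb R}
\def\cset{\mathbb C}
\def\qset{\mathbb Q}
\def\ep{\varepsilon}
\def\cU{{\mathcal U}}
\def\E{\mathbb E}

\title{Identifiability of Network of Experts Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a product of experts, each of $\ell$ independent binary latent variables controls one expert, and an observable is the AND of the experts' votes. Gordon, Kant, Ma, Schulman and Staicu proved that this model is locally identifiable from $O(\ell)$ conditionally iid observables, although a general mixture with $2^\ell$ components needs exponentially many.

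We ask whether this saving is due to the product, and find that it is not. Replace the AND by any Boolean function, or by any analytic function of the experts, possibly with unknown weights of its own. Let $D$ be the number of degrees of freedom of the model, priors included. We show: (a) The model is locally identifiable from exactly $D$ observables, which is optimal. (b) Almost every model is fully identifiable from $\ell^2+5D$ observables. (c) If each observable has its own parameters, then $\log_2 D+\log_2\log_2 D+O(1)$ observables are necessary and sufficient for full identifiability. The proofs let the latents become rare at incommensurable rates. For (b), we recover the latents from the straight lines contained in the set of attainable moments.
\end{abstract}

\section{Introduction}
\paragraph{Network of experts models.}
Let $\cU=(U_1,\dots,U_\ell)$ be independent binary latent variables with unknown priors $\pi_j=\Pr(U_j=1)\in(0,1)$. Let $X_1,\dots,X_n$ be binary observables that are iid given $\cU$. Gordon, Kant, Ma, Schulman and Staicu~\cite{GKMSS} studied the product of experts,
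\[ \Pr(X=1\mid \cU=u)=\prod_{j=1}^\ell \alpha_{j,u_j}. \]
They proved that $4\ell+1$ observables identify it locally, whereas regarding $\cU$ as one variable with $2^\ell$ values gives only the bound $2^{\ell+1}-1$~\cite{Blischke}.

Their argument starts from the fact that every moment of the model factors over the experts. That fact is fragile: it fails for an OR of two ANDs, and for the majority of three experts. They ask whether some other symmetric function could take the place of the product. We ask the broader question: \emph{does the way in which the experts are combined matter at all?}

A \emph{network} is a real-analytic function $F:(0,1)^\ell\times\Theta\to(0,1)$ that depends on each of its first $\ell$ arguments. Here $\Theta\subseteq\rset^q$ is a connected open set of weights, and $q=0$ is allowed. We put
\begin{equation}\label{eq:model}
\Pr(X=1\mid\cU=u)\;=\;y_u\;:=\;F(\alpha_{1,u_1},\dots,\alpha_{\ell,u_\ell};\theta),
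\end{equation}
where $\pi$, the numbers $\alpha_{j0},\alpha_{j1}\in(0,1)$, and $\theta\in\Theta$ are unknown. Nothing is assumed about the symmetry, degree or genericity of $F$.

For example, let expert $j$ vote $1$ with probability $\alpha_{j,U_j}$, with fresh independent votes for each observable. Let $X$ be a Boolean function that depends on all the votes. Then $F$ is the multi-affine extension of that function. This covers circuits of ANDs and negations of any depth and fan-out. Other examples are weighted averages of experts, and feed-forward networks with sigmoid units.

\paragraph{Analytic mappings.}
We call $y=(y_u)_{u\in\{0,1\}^\ell}$ the \emph{table} and $(\pi,y)$ the \emph{model}. Let $d$ be the maximal rank of the Jacobian of $(\alpha,\theta)\mapsto y$. The model has
\[ D=\ell+d\;\le\;3\ell+q \]
degrees of freedom. The \emph{statistics} are the joint distribution of the observables.

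The model is \emph{locally identifiable} if the Jacobian of the mapping from parameters to statistics has rank equal to the number of degrees of freedom almost everywhere. It is \emph{fully identifiable} if, for almost every parameter, all parameters with the same statistics give the same model up to relabeling of the latents. By the rank theorem, full identifiability implies local identifiability. Since $n$ conditionally iid observables supply only $n$ numbers, both require $n\ge D$.

We prove the following for every network.

\medskip\noindent
\emph{Theorem~\ref{thm:local}: The model is locally identifiable from $n=D$ observables.}

\medskip\noindent
\emph{Theorem~\ref{thm:full}: The model is fully identifiable from $n=\ell^2+5D$ observables.}

\medskip\noindent
\emph{Theorem~\ref{thm:noniid}: If each observable has its own $\alpha$ and $\theta$, the model is fully identifiable from an explicit number $n=\log_2d+\log_2\log_2d+O(1)$ of observables. For $\ell\ge2$ this exceeds the least possible number by at most two.}

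\medskip
In particular, for every Boolean function of $\ell$ experts, $3\ell$ observables give local identifiability and $\ell^2+15\ell$ give full identifiability. The exponential saving therefore comes from the independence of the latents, and needs no help from the product.

Two limitations should be stated. Theorem~\ref{thm:full} is optimal up to a constant factor when $D$ is at least of order $\ell^2$, but we do not know whether the term $\ell^2$ is needed for smaller $D$. Also, the theorems concern almost every model. This is unavoidable: Proposition~\ref{prop:exception} gives a symmetric network in which some models need at least $2^\ell$ observables.

\paragraph{Related work: products and lumped latents.}
For a general network with conditionally iid observables, the only earlier bound we know is the exponential one above. More is known about products. Mont\'ufar and Morton~\cite{MM}, following the tropical approach of~\cite{Draisma,CMS}, found the dimension of the restricted Boltzmann machine by comparing it with a mixture that has the same number of parameters. Antolini, Mont\'ufar and Oneto~\cite{AMO} extended this comparison to Hadamard products of secant varieties of toric varieties. Applied to the rational normal curve, their bound improves $4\ell+1$ to the optimal $2\ell+1$, so the product case of Theorem~\ref{thm:local} is not new. We borrow from these works the idea of degenerating the Jacobian to that of a small mixture. We also follow~\cite{MM} in appealing to~\cite{CGG} in Section~\ref{sec:noniid}. Their arguments use an exponential family or a Hadamard product, and a general network has neither.

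For observables with separate parameters, the usual route to full identifiability is Kruskal's theorem. See~\cite{AMR} for unrestricted tables, \cite{GD} for logistic ones, and~\cite{OV} for Hadamard products. This route treats $\cU$ as a single variable, and so needs a number of observables at least linear in $\ell$. The bound in Theorem~\ref{thm:noniid} is $O(\log\ell)$ for every network with polynomially many weights.

Two further ingredients are classical. Lemma~\ref{lem:sparse} is a form of the fact that a generic torus degeneration of a linear space is the coordinate subspace chosen by the greedy algorithm~\cite{GGMS}. The lines and endpoints of Section~\ref{sec:full} are found through asymptotic directions and focal points, which are standard tools for recovering the construction of a projective variety~\cite{GH,CS}. Our task is to show that polynomially many moments already determine them.

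\section{Identifying models locally}\label{sec:local}
\subsection{Preliminaries}
\paragraph{The model.}
We call $u\in\{0,1\}^\ell$ a \emph{state}, write $|u|$ for its number of ones, and write $e_j$ for the $j$th unit vector. The state $u$ has probability $w_u=\prod_j\pi_j^{u_j}(1-\pi_j)^{1-u_j}$. By inclusion-exclusion, the statistics are equivalent to the moments
\[ \mu_t=\Pr(X_1=\dots=X_t=1)=\sum_u w_u\,y_u^t \qquad (1\le t\le n). \]
For a polynomial $p$ of degree at most $n$, the quantity
\[ M_p=\sum_u w_u\,p(y_u) \]
is an affine function of these moments.

We use Hermite interpolation in the following form. Given distinct points $x_i$ and multiplicities $m_i$ with $\sum m_i\le n+1$, the values $p(x_i),p'(x_i),\dots,p^{(m_i-1)}(x_i)$ of a polynomial of degree at most $n$ can be prescribed arbitrarily. We also use that a nonzero analytic function on a connected open set vanishes only on a closed null set.

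\paragraph{Symmetries of the model.}
Two kinds of change leave the statistics fixed.
\begin{enumerate}
\item \emph{Relabelings.} One may permute the latents, and exchange the two values of any latent. This gives a finite group of affine maps of $(\pi,y)$.
\item \emph{Changes of $(\alpha,\theta)$ that fix the table.} These depend on $F$. For the product they are the gauge transformations of~\cite{GKMSS}, and $d=\ell+1$. We remove them by working with tables.
\end{enumerate}

\begin{theorem}\label{thm:local}
For every network, the mapping $(\pi,\alpha,\theta)\mapsto(\mu_1,\dots,\mu_D)$ has a Jacobian of rank $D$ almost everywhere.
\end{theorem}

The next lemma is all that Sections~\ref{sec:local} and~\ref{sec:full} need from the form~\eqref{eq:model}, apart from analyticity.

\begin{lemma}\label{lem:table}
On an open set of parameters of full measure:
\begin{enumerate}
\item The entries $y_u$ are pairwise distinct.
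\item For all $j$ and $c\in\{0,1\}$, we have $\partial y_u/\partial\alpha_{jc}\ne0$ if and only if $u_j=c$.
\item The differentials of $y_0,y_{e_1},\dots,y_{e_\ell}$ are linearly independent. In particular $d\ge\ell+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $F$ depends on its $j$th argument, $\partial y_u/\partial\alpha_{jc}$ vanishes identically exactly when $u_j\neq c$. This gives Part 2. It also shows that the $y_u$ are distinct as functions, which gives Part 1. For Part 3, the Jacobian of $y_0,y_{e_1},\dots,y_{e_\ell}$ with respect to $\alpha_{10},\alpha_{11},\alpha_{21},\dots,\alpha_{\ell1}$ is triangular, and its diagonal is nonzero by Part 2.
\end{proof}

\subsection{Rare latents}
Fix $\omega_1,\dots,\omega_\ell\in(1,3/2)$ that are linearly independent over $\qset$. Let $\omega(u)=\sum_j\omega_ju_j$, and write $u\prec v$ if $\omega(u)<\omega(v)$. This is a total order, and its first $\ell+1$ states are $0$ and the $e_j$. We will study the priors
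\[ \pi^\ep=(\ep^{\omega_1},\dots,\ep^{\omega_\ell}),\qquad \ep\to0^+ . \]
For these priors $w_u\sim\ep^{\omega(u)}$, so each state is much rarer than all its predecessors.

Suppose that linear forms $\lambda_u$ are indexed by a set $H$ of states. Their \emph{greedy basis} $B_H$ is the set of $u\in H$ for which $\lambda_u$ is not in the span of $\{\lambda_v: v\in H,\ v\prec u\}$.

\begin{lemma}[Sparsity]\label{lem:sparse}
Let $\lambda_u$, $u\in H$, be fixed linear forms on $\cset^d$, so that $|B_H|\le d$. Let a vector $\zeta\in\cset^d$ and numbers $\rho_u>0$ vary along a sequence, with $\rho_v/\rho_u\to0$ whenever $u\prec v$ in $H$. If $\rho_u\lambda_u(\zeta)=O(1)$ for all $u\in H$, then $\rho_u\lambda_u(\zeta)\to0$ for all $u\in H\setminus B_H$.
\end{lemma}
\begin{proof}
For $u\in H\setminus B_H$ write $\lambda_u=\sum_{b\in B_H,\,b\prec u}c_b\lambda_b$. Then
\[ \rho_u\lambda_u(\zeta)=\sum_b c_b\,\frac{\rho_u}{\rho_b}\,\rho_b\lambda_b(\zeta)\to0. \qedhere \]
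\end{proof}

The same order supplies coordinates on the set of tables. Call $(\alpha,\theta)$ \emph{regular} if the conclusions of Lemma~\ref{lem:table} hold there and if, for each initial segment of the order, the differentials of the corresponding $y_u$ attain their maximal rank there. The regular parameters form an open set of full measure. At all of them, the differentials of the $y_u$ have the same greedy basis $B$. It has $d$ elements and contains $0,e_1,\dots,e_\ell$.

Near a regular parameter, $z=(y_b)_{b\in B}$ is a submersion onto an open box $Z\subset\rset^B$. By the rank theorem the table is an analytic function of $z$, and by the definition of $B$,
\begin{equation}\label{eq:chart}
y_b=z_b\quad(b\in B),\qquad\quad y_u \text{ depends only on the } z_b \text{ with } b\prec u\quad(u\notin B).
\end{equation}
We call $Z$ a \emph{chart}, and take it small enough that all its points come from regular parameters. In a chart we write
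\[ \Phi(\pi,z)=(\mu_1,\dots,\mu_n). \]
This mapping is affine in each $\pi_j$, so it is defined for all $\pi\in\rset^\ell$.

\subsection{Identifiability: the Jacobian at rare latents}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
By analyticity it suffices to find one point of $(0,1)^\ell\times Z$, for one chart $Z$, at which the Jacobian of $\Phi$ is nonsingular. By~\eqref{eq:chart},
\[ \frac{\partial M_p}{\partial z_b}=w_b\,p'(z_b)+\sum_{u\succ b,\ u\notin B}w_u\,p'(y_u)\frac{\partial y_u}{\partial z_b}. \]
Hence, at $\pi=\pi^\ep$ with $\ep\to0$,
\begin{equation}\label{eq:limits}
\frac{\partial M_p}{\partial\pi_j}\to p(z_{e_j})-p(z_0),\qquad\quad \frac1{w_b}\,\frac{\partial M_p}{\partial z_b}\to p'(z_b).
\end{equation}
So after its columns are rescaled, the Jacobian tends to the $D\times D$ matrix with columns
\[ \big(z_{e_j}^t-z_0^t\big)_{t=1}^D\quad(1\le j\le\ell),\qquad\quad \big(t\,z_b^{t-1}\big)_{t=1}^D\quad(b\in B). \]
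The function $F$ no longer appears. The determinant of this matrix is a polynomial in $z$, and $Z$ is open. It is therefore enough to make the determinant nonzero at one point of $\rset^B$.

Choose $z_0,z_{e_1},\dots,z_{e_\ell}$ distinct. Since $D\ge2\ell+1$, we can prescribe $p$ and $p'$ at these $\ell+1$ points with $\deg p\le D$. The limits~\eqref{eq:limits} ignore the constant term of $p$. So the $2\ell+1$ columns that involve these points are independent. The vectors $(t\,x^{t-1})_{t=1}^D$, $x\in\rset$, span $\rset^D$. We may therefore choose the remaining $z_b$ one at a time, each new column lying outside the span of the earlier ones.
\end{proof}

The proof also covers non-binary latents. Let $U_j$ take the values $0,\dots,k_j$, with one parameter $\alpha_{jc}$ for each value. For $c\geq1$ use the priors $\Pr(U_j=c)=\ep^{\omega_{jc}}$, with rationally independent $\omega_{jc}\in(1,3/2)$. Replace the $e_j$ by the $\sum_jk_j$ states that have exactly one nonzero coordinate. The same argument gives local identifiability from $\sum_jk_j+d$ observables, which is again the number of degrees of freedom.

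\section{Identifying models fully}\label{sec:full}
\subsection{Preliminaries}
The rank of a Jacobian does not exclude a second, distant model with the same statistics. We first reduce that possibility to an identity between analytic mappings.

A \emph{patch} is a connected analytic manifold of models that is the image of an open set of parameters under a submersion, and that is embedded by the statistics. A connected open subset of a patch is again a patch. A \emph{coincidence} is an analytic diffeomorphism between two patches that preserves the statistics. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:reduce}
Let $F$ and $F'$ be networks on $\ell$ latents, possibly equal. Suppose that $F$ is locally identifiable from $n$ observables, and that $F'$ has no more degrees of freedom than $F$. Suppose also that every coincidence from a patch of $F$ to a patch of $F'$ agrees with a relabeling on some nonempty open set. Then for almost every parameter of $F$, every model of $F'$ with the same statistics is a relabeling of the given model.
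\end{lemma}

Regular parameters are open and dense. After shrinking a coincidence, we may therefore write it in charts as $\Psi:(\pi,z)\mapsto(\pi',z')$, where the domain is a box and $\Phi=\Phi'\circ\Psi$.

When a single prior varies, the moments move along a straight line. We will show that these are the only lines through a general point of the image of $\Phi$. We will then show that the points $\pi_j=0$ and $\pi_j=1$ on them can be recognized. A coincidence must preserve both features.

Until Theorem~\ref{thm:full} is proved, we assume $n\ge\ell^2+5D$. In the next three statements a chart and a point $z$ in it are fixed. We write $\lambda_u$ for the differential of $y_u$ at $z$, and $h_u$ for its Hessian quadratic form. The greedy basis of all the $\lambda_u$ is $B$.

\begin{obs}\label{obs:hermite}
Let $K$ consist of the states with $|u|\le2$ and at most $2d$ others. Let $P_u,Q_u,R_u$ be complex numbers, with $P$ and $Q$ vanishing outside $K$, and $R$ vanishing outside $K\cap B$. If
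\begin{equation}\label{eq:relation}
\sum_u\big(P_u\,p(y_u)+Q_u\,p'(y_u)+R_u\,p''(y_u)\big)=0\qquad\text{whenever }\deg p\le n,
\end{equation}
then $P=Q=R=0$.
\end{obs}
\begin{proof}
The $y_u$ are distinct, and $2|K|+|B|\le\ell^2+\ell+2+5d\le n+1$. Apply Hermite interpolation.
\end{proof}

\subsection{Lines in the set of moments}
\begin{prop}[Lines]\label{prop:lines}
The following holds for all $\pi$ outside a proper algebraic subset of $\rset^\ell$. Suppose that a smooth curve passes through $(\pi,z)$ with velocity $(\dot\pi,\dot z)$, and that the second derivative of $\Phi$ along the curve vanishes there. Then $\dot z=0$, and at most one $\dot\pi_j$ is nonzero.
\end{prop}
\begin{proof}
Dots denote derivatives along the curve. Differentiating $M_p$ twice shows that the hypothesis is~\eqref{eq:relation} with
\[ P_u=\ddot w_u,\qquad Q_u=2\dot w_u\dot y_u+w_u\ddot y_u,\qquad R_u=w_u\dot y_u^2, \]
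where $\dot y_u=\lambda_u(\dot z)$ and $\ddot y_u=\lambda_u(\ddot z)+h_u(\dot z)$. These are polynomial equations in $\pi$ and the jet $(\dot\pi,\dot z,\ddot\pi,\ddot z)$.

Call $\pi\in\cset^\ell$ \emph{bad} if some complex jet satisfies the equations and violates the conclusion. By Chevalley's theorem the bad set is constructible, so either it or its complement lies in a hypersurface. In the first case we are done. In the second case $\pi^\ep$ is bad for all small $\ep$. Indeed, distinct monomials have distinct orders in $\ep$, so a nonzero polynomial does not vanish at $\pi^\ep$ for small $\ep$.

Suppose, then, that $\pi=\pi^\ep$ is bad along a sequence $\ep\to0$, and choose a witnessing jet for each term. We have $\sum_uw_uu_j=\pi_j$, and $\sum_uw_uu_iu_j=\pi_i\pi_j$ for $i\ne j$. Therefore
\begin{equation}\label{eq:read}
\sum_uP_uu_j=\ddot\pi_j,\qquad \sum_uP_uu_iu_j=2\dot\pi_i\dot\pi_j+\pi_i\ddot\pi_j+\pi_j\ddot\pi_i,\qquad R_b=w_b\dot z_b^2\quad(b\in B).
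\end{equation}
Since the conclusion is violated, $P$ and $R$ are not both zero. Rescale the parameter of the curve so that the largest of all the $|P_u|,|Q_u|,|R_u|$ is $1$. Pass to a subsequence on which $P,Q,R$ converge, and on which the largest $|\dot\pi_j|$ always has the same index $k$. By~\eqref{eq:read} and the bound $|R_u|\le1$,
\begin{equation}\label{eq:bounds}
\ddot\pi_j=O(1),\qquad \dot\pi_i\dot\pi_j=O(1)\ \ (i\ne j),\qquad \dot\pi_j=O(1)\ \ (j\ne k),\qquad \dot y_u=O(w_u^{-1/2}).
\end{equation}
The third bound holds because $|\dot\pi_j|^2\le|\dot\pi_j\dot\pi_k|$. We have no such bound on $\dot\pi_k$. We now locate the supports of the three limits.

\emph{The limit of $P$.} Since $w_u$ is multi-affine in $\pi$,
\[ P_u=\sum_{i\ne j}\frac{\partial^2w_u}{\partial\pi_i\partial\pi_j}\,\dot\pi_i\dot\pi_j+\sum_j\frac{\partial w_u}{\partial\pi_j}\,\ddot\pi_j . \]
If $|u|\ge3$, all these partial derivatives tend to $0$. So $P_u\to0$ by~\eqref{eq:bounds}.

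\emph{The limit of $R$.} Apply Lemma~\ref{lem:sparse} to all the states, with $\rho_u=w_u^{1/2}$ and $\zeta=\dot z$. It gives $R_u\to0$ for $u\notin B$.

\emph{The limit of $Q$.} Let $|u|\ge3$. We have
\[ Q_u=w_uh_u(\dot z)+2\sum_{j\ne k}\frac{\partial w_u}{\partial\pi_j}\,\dot\pi_j\dot y_u+\Big(2\,\frac{\partial w_u}{\partial\pi_k}\,\dot\pi_k\lambda_u(\dot z)+w_u\lambda_u(\ddot z)\Big). \]
The first term is $0$ if $u\in B$. If $u\notin B$, then by~\eqref{eq:chart} the form $h_u$ involves only the coordinates $\dot z_b=O(w_b^{-1/2})$ with $b\prec u$, so the term tends to $0$.

In the second term, $\partial w_u/\partial\pi_j=O(w_u/\pi_j)$. The $j$th summand is thus $O(\ep^{\omega(u)/2-\omega_j})$, which tends to $0$ because $\omega(u)>3>2\omega_j$.

In the third term, $w_u^{-1}\partial w_u/\partial\pi_k$ depends on $u$ only through $u_k$. We conclude that
\[ Q_u=w_u\lambda_u(\zeta_{u_k})+o(1),\qquad\text{where}\quad \zeta_0=\ddot z-\frac{2\dot\pi_k}{1-\pi_k}\,\dot z,\quad \zeta_1=\ddot z+\frac{2\dot\pi_k}{\pi_k}\,\dot z . \]
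For $c=0,1$, apply Lemma~\ref{lem:sparse} to $H_c=\{u:|u|\ge3,\ u_k=c\}$, with $\rho_u=w_u$ and $\zeta=\zeta_c$. It gives $Q_u\to0$ for $u\in H_c\setminus B_{H_c}$.

Now let $K=\{u:|u|\le2\}\cup B_{H_0}\cup B_{H_1}$. A form that is independent of all its predecessors is also independent of those in $H_c$, so $B\subseteq K$. The limits of $P,Q,R$ thus satisfy the hypotheses of Observation~\ref{obs:hermite}. But their largest entry has modulus $1$, a contradiction.
\end{proof}

\subsection{Endpoints of the lines}
\begin{prop}[Endpoints]\label{prop:ends}
Let $1\le j\le\ell$ and $\tau\in\rset$. The Jacobian of $\Phi$ at $(\pi,z)$ has rank less than $D$ for every $\pi\in\rset^\ell$ with $\pi_j=\tau$ if and only if $\tau\in\{0,1\}$.
\end{prop}
\begin{proof}
\emph{If:} Let $\zeta=\partial z/\partial\alpha_{j,1-\tau}$, evaluated at a regular parameter above $z$. By Lemma~\ref{lem:table}, $\zeta\ne0$, and $\lambda_u(\zeta)=0$ when $u_j=\tau$. All other states have $w_u=0$. So $(0,\zeta)$ is in the kernel of the Jacobian.

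\emph{Only if:} Let $\tau\notin\{0,1\}$. Take $\pi_j=\tau$, and $\pi_i=\ep^{\omega_i}$ for $i\ne j$, so that no $w_u$ is zero. Suppose that there is a nonzero kernel vector $(\dot\pi,\dot z)$ for every small $\ep$. Then~\eqref{eq:relation} holds with
\[ P_u=\dot w_u,\qquad Q_u=w_u\lambda_u(\dot z),\qquad R_u=0 . \]
Since $\dot\pi_i=\sum_uP_uu_i$ and $Q_b=w_b\dot z_b$, the vectors $P$ and $Q$ are not both zero. Scale their largest entry to have modulus $1$, and pass to a convergent subsequence. Then $\dot\pi=O(1)$.

If $|u|\ge3$, at least two factors of $w_u$ tend to $0$, so $P_u\to0$. On the half-cube $\{u:u_j=c\}$, the number $|w_u|$ has order $\ep^{\omega(u)-c\omega_j}$. So Lemma~\ref{lem:sparse} applies to each half-cube with $\rho_u=|w_u|$, and $Q_u\to0$ for all but at most $2d$ states. The limit contradicts Observation~\ref{obs:hermite}.
\end{proof}

\subsection{Identifiability: matching the lines}
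\begin{theorem}\label{thm:full}
For every network $F$, the model is fully identifiable from $n=\ell^2+5D$ observables. More generally, let $F'$ be any network on $\ell$ latents with at most $D$ degrees of freedom. Then for almost every parameter of $F$, every model of $F'$ with the same $\mu_1,\dots,\mu_n$ is a relabeling of the given model.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:local} and Lemma~\ref{lem:reduce}, it suffices to show that a coincidence $\Psi:(\pi,z)\mapsto(\pi',z')$, written in charts on a box, is a relabeling. Both patches have dimension $D$, so the two propositions above apply on both sides.

Let $V_i$ be the pullback by $\Psi$ of the vector field $\partial/\partial\pi_i'$. Since $\Phi'$ is affine in $\pi_i'$, the mapping $\Phi$ is affine along the integral curves of $V_i$. By Proposition~\ref{prop:lines}, on a dense set $V_i$ is a multiple of one of the fields $\partial/\partial\pi_j$. By continuity this holds everywhere. The index $j$ is constant, because $V_i$ never vanishes and the box is connected. The $V_i$ are independent, so $i\mapsto j$ is a permutation. Permute the primed latents so that it is the identity.

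It follows that $z'$ depends only on $z$, and that $\pi_j'$ depends only on $\pi_j$ and $z$. Differentiating $\Phi=\Phi'\circ\Psi$ twice in $\pi_j$ gives
\[ 0=\frac{\partial^2\pi_j'}{\partial\pi_j^2}\cdot\frac{\partial\Phi'}{\partial\pi_j'} . \]
The second factor is nonzero, since $\Phi'$ is an immersion on its patch. Hence
\[ \pi_j'=r_j(z)+s_j(z)\,\pi_j . \]

This formula extends $\Psi$ to all $\pi\in\rset^\ell$. The identity $\Phi=\Phi'\circ\Psi$ is polynomial in $\pi$, so it persists. The Jacobian determinant of $\Psi$ is $\det(\partial z'/\partial z)\prod_js_j$, which does not depend on $\pi$ and so remains nonzero. Thus the Jacobians of $\Phi$ and $\Phi'$ have equal rank at corresponding points.

By Proposition~\ref{prop:ends}, the map $\tau\mapsto r_j+s_j\tau$ preserves $\{0,1\}$. So $\pi_j'$ is $\pi_j$ or $1-\pi_j$, and by continuity the choice does not depend on $z$. After exchanging the values of some primed latents, we have $\pi'=\pi$. Finally, the first moment at the prior $\pi=u$ is $y_u$ on one side and $y_u'$ on the other. Hence $y'=y$.
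\end{proof}

\subsection{Exceptional models}
The null set in Theorems~\ref{thm:local} and~\ref{thm:full} cannot be removed, even for a symmetric network with no weights.

\begin{prop}\label{prop:exception}
There is a symmetric network with $q=0$ in which a continuum of models, all with uniform priors, have the same $\mu_1,\dots,\mu_{2^\ell-1}$.
\end{prop}
\begin{proof}
Let $C$ be the cosine, rescaled to have period $1$, and let $F(a_1,\dots,a_\ell)=\frac12+\frac14C(a_1+\dots+a_\ell)$. Take $\alpha_{j0}\in(0,\frac12)$ and $\alpha_{j1}=\alpha_{j0}+2^{-j}$, and put $x=\sum_j\alpha_{j0}$. With uniform priors,
\[ \mu_t=2^{-\ell}\sum_{k=0}^{2^\ell-1}\Big(\tfrac12+\tfrac14C(x+k2^{-\ell})\Big)^t . \]
This is a trigonometric polynomial in $x$ of degree at most $t$, and it has period $2^{-\ell}$. So it is constant when $t<2^\ell$. On the other hand, $y_0=\frac12+\frac14C(x)$ varies with $x$.
\end{proof}

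\section{Identifying models with non-identical observables}\label{sec:noniid}
\subsection{Preliminaries}
Now let the observables be independent given $\cU$, with $X_i$ following~\eqref{eq:model} for its own parameters $(\alpha^{(i)},\theta^{(i)})$. This setting is also proposed in~\cite{GKMSS}, for the product. The model $(\pi,y^{(1)},\dots,y^{(n)})$ has $\ell+nd$ degrees of freedom. The statistics are equivalent to the numbers
\[ M_p=\sum_uw_u\,p\big(y_u^{(1)},\dots,y_u^{(n)}\big), \]
where $p$ ranges over the multi-affine polynomials in $n$ variables. We use one chart for each observable, with coordinates $z^{(i)}$.

Catalisano, Geramita and Gimigliano~\cite[Theorem 4.1]{CGG} proved that for $n\ge5$, the $d$th secant variety of the Segre embedding of $(\mathbb P^1)^n$ has dimension $\min\{d(n+1),2^n\}-1$. By Terracini's lemma, this has the following consequence when $d(n+1)\le2^n$. At $d$ general points of $\cset^n$, the values and first partial derivatives of a multi-affine polynomial can be prescribed arbitrarily.

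Let $m$ be the least integer with $m\ge5$ and $d(m+1)\le2^m$. Then $m=\log_2d+\log_2\log_2d+O(1)$.

\begin{theorem}\label{thm:noniid}
For every network, this model is locally identifiable if $n\ge m$, and fully identifiable if $n\ge m+1$. If $\ell\ge2$ and $n\le m-2$, it is not locally identifiable.
\end{theorem}

\subsection{Identifiability: one spare observable}
\begin{proof}[Proof of Theorem~\ref{thm:noniid}]
\emph{The lower bound.} Let $1\le n\le m-2$. If $m=5$, then $2^n\le3n\le dn$, because $d\ge\ell+1\ge3$. If $m\ge6$, then $2^{m-1}<dm$ by minimality, so $2^n/n\le2^{m-2}/(m-2)<d$. In both cases there are more than $2^n-1$ degrees of freedom.

\emph{Local identifiability.} Let $n\ge m$, so that $d(n+1)\le2^n$. Put $\mathbf z_b=(z_b^{(1)},\dots,z_b^{(n)})$ for $b\in B$. Exactly as in~\eqref{eq:limits}, at $\pi=\pi^\ep$ we have
\[ \frac{\partial M_p}{\partial\pi_j}\to p(\mathbf z_{e_j})-p(\mathbf z_0),\qquad\quad \frac1{w_b}\,\frac{\partial M_p}{\partial z_b^{(i)}}\to(\partial_ip)(\mathbf z_b). \]
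The $d$ points $\mathbf z_b$ range over an open subset of $(\rset^n)^d$, so they can be chosen general. The limiting functionals are then independent, and the Jacobian has full rank for small $\ep$.

\emph{Full identifiability.} Let $n\ge m+1$. Lemma~\ref{lem:reduce} holds in this setting too, with the same proof. So let $\Psi$ be a coincidence, written in charts on a box. We show in three steps that it is a relabeling.

\emph{Step 1: the observables separate.} Any $n-1$ of the observables give local identifiability. We may therefore shrink the box so that the following holds on the image of $\Psi$: for each $k$, the statistics of the observables other than $X_k$ determine $\pi'$ and all the $z'^{(i)}$ with $i\ne k$. Changing $z^{(k)}$ does not change those statistics. Hence $\pi'$ depends only on $\pi$, and $z'^{(i)}$ depends only on $\pi$ and $z^{(i)}$. The Jacobian of $\Psi$ is then block triangular, so $\pi\mapsto\pi'$ and each $z^{(i)}\mapsto z'^{(i)}$ are local diffeomorphisms.

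\emph{Step 2: the tables are related linearly.} Regard tables as functions on $\{0,1\}^\ell$, and let $L$ be the span of all of them. By analyticity, the tables in any nonempty open part of a chart already span $L$. Write $\E$ and $\E'$ for expectation under the priors $\pi$ and $\pi'$. Fix $\pi$. For $i\ne k$,
\[ \E\big[y^{(i)}y^{(k)}\big]=\E'\big[y'^{(i)}y'^{(k)}\big]. \]
The right side is an inner product on $L$. Choose values of $y^{(k)}$ for which the corresponding $y'^{(k)}$ form a basis of $L$. The identity then shows that $y'^{(i)}=G_iy^{(i)}$ for a linear map $G_i:L\to L$. This map is onto, since the $y'^{(i)}$ span $L$.

By bilinearity, $\E[fg]=\E'[G_if\cdot G_kg]$ for all $f,g\in L$. So $G_k$ determines $G_i$ for every $i\ne k$, in the same way for each such $i$. As $n\ge3$, all the $G_i$ equal one map $G$. Since $n\geq4$, multilinearity gives
\begin{equation}\label{eq:four}
\E[f_1\cdots f_t]=\E'[Gf_1\cdots Gf_t]\qquad(f_1,\dots,f_t\in L,\ \ 1\le t\le4).
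\end{equation}

\emph{Step 3: $G$ is a relabeling.} Let $T_j$ be the substitution $u_j\mapsto0$. Replacing $\alpha_{j1}$ by $\alpha_{j0}$ turns a table $y$ into $T_jy$, so $T_jL\subseteq L$. The operator $\prod_{j\in S}(1-T_j)\prod_{j\notin S}T_j$ extracts from a function its term in the monomial $\prod_{j\in S}u_j$. Hence $L$ is spanned by monomials. It contains each $u_j$, since the coefficient of $u_j$ in $y$ is $y_{e_j}-y_0$.

For a monomial $f\in L$, equation~\eqref{eq:four} gives
\[ \E'\big[(Gf)^2(1-Gf)^2\big]=\E\big[f^2-2f^3+f^4\big]=0 . \]
So $Gf$ takes only the values $0$ and $1$, and there are finitely many possibilities for $G$. Also, $G$ is determined by the images of a fixed basis of tables, so it is continuous in $\pi$. Therefore $G$ does not depend on $\pi$.

Thus $g_j(\pi')=\E'[Gu_j]$ is a fixed multi-affine polynomial. It equals $\pi_j$, so it is nonconstant. For $i\ne j$, equation~\eqref{eq:four} gives
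\[ g_ig_j=\pi_i\pi_j=\E'[Gu_i\cdot Gu_j] \]
on an open set of $\pi'$. So $g_ig_j$ is multi-affine, and no variable occurs in both $g_i$ and $g_j$. There are $\ell$ polynomials and $\ell$ variables, so each $g_j$ involves exactly one variable.

The function $Gu_j$ is the restriction of $g_j$ to $\{0,1\}^\ell$. It is therefore a coordinate or the negation of one, with different coordinates for different $j$. After relabeling, $\pi'=\pi$. Now each $f\in L$ satisfies $\E[f]=\E[Gf]$ for an open set of priors, which forces $Gf=f$.
\end{proof}

\section*{Open questions}

Do $O(D)$ conditionally iid observables, or even $D+1$, fully identify every network? The term $\ell^2$ in Theorem~\ref{thm:full} has a single source: in Observation~\ref{obs:hermite} we interpolate at all the states with $|u|=2$.

Our method needs the priors to vary, whereas~\cite{GKMSS} also treats the product with uniform priors. Is every network with uniform priors locally identifiable from $O(d)$ observables? Proposition~\ref{prop:exception} does not decide this, because its $\alpha$'s are special.

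Finally, our proofs give neither condition numbers nor an algorithm. For which networks can the model be recovered stably and efficiently from empirical moments?

\newpage
\appendix
\section{General condition for passing from local to full identifiability}\label{app}

We use Sard's theorem in the following form~\cite[3.4.3]{Federer}. For a $C^\infty$ map from an open subset of one Euclidean space into another, the image of the set where the Jacobian has rank at most $r$ has Hausdorff dimension at most $r$.

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $N$ be the number of degrees of freedom of the model for $F$. This is $D$ in Section~\ref{sec:full} and $\ell+nd$ in Section~\ref{sec:noniid}. Let $\Sigma$ be the polynomial map that sends a model to its statistics.

Call a parameter of either network \emph{good} if the Jacobian of the statistics has rank $N$ there. At a good parameter, the map to models also has rank $N$, and neither rank can be larger nearby. By the rank theorem, the good parameters are covered by countably many open sets, each of which maps by a submersion onto an $N$-dimensional patch. Almost every parameter of $F$ is good, and the preimage of a null set under a submersion is null. So it suffices to prove the conclusion for almost every model $x$ in one patch $S$ of $F$.

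By Sard's theorem, the statistics of the parameters of $F'$ that are not good form a set of Hausdorff dimension at most $N-1$. Since $\Sigma$ embeds $S$, the point $\Sigma(x)$ avoids this set for almost every $x\in S$. It remains to consider competing models in one of countably many patches $S'$ of $F'$.

The set $\Sigma(S')$ is an embedded analytic manifold. So it is covered by countably many open subsets $O$ of the ambient space, in each of which it is the zero set of an analytic map $\varphi_O$. On each connected component of $S\cap\Sigma^{-1}(O)$, the map $\varphi_O\circ\Sigma$ vanishes either identically or only on a null set. Hence the following holds for almost every $x\in S$: if $\Sigma(x)=\Sigma(x')$ with $x'\in S'$, then $\Sigma$ maps a connected neighborhood of $x$ in $S$ into $\Sigma(S')$.

On that neighborhood, $\Psi=(\Sigma|_{S'})^{-1}\circ\Sigma$ is an injective analytic immersion between manifolds of the same dimension. It is therefore a coincidence onto its image, and $\Psi(x)=x'$. By hypothesis $\Psi$ agrees with a relabeling on a nonempty open set, and by analyticity it does so everywhere. Thus $x'$ is a relabeling of $x$.
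\end{proof}

\end{document}
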